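\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}
\newcommand{\Llat}{\mathcal{L}_{\mathrm{latent}}}
\newcommand{\mudata}{\mu_{\mathrm{data}}}
\newcommand{\mugen}{\mu_{\mathrm{gen}}}
\newcommand{\muprior}{\mu_{\mathrm{prior}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
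\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Time-Causal Encoders: The Sharp Price of Not Looking Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an autoencoder for time series can lose when it may not look ahead. Let $X$ be any discrete-time process, and let $\Theta$ be any latent variable carrying $R<\infty$ nats about the whole path. For every $K>1$ we construct a randomized causal encoder with at most $KR$ nats, after which $\Theta$ can remove at most a fraction $1/K$ of the remaining variance of any adapted quantity. The factor $K$ is optimal. For $K\ge4$ we construct one scenario tree of entropy at most $KR$ that reproduces every adapted quantity nearly as well as $\Theta$ does. Euclidean $L^p$ errors grow by a factor of order at most $1+\log p/\log K$, and mean errors in a metric space of $N$ points by a factor of order at most $1+\log\log N/\log K$. Both orders are optimal, even for randomized encoders, and the constants depend on neither horizon nor dimension. In particular, if all measurable maps and all priors are allowed, the optimal loss of a time-causal VAE is at most four times that of an unconstrained VAE. No constant factor is possible for the uniform norm, for general metrics, or for bicausal encoders.

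\medskip
\noindent\emph{Keywords:} causal optimal transport, variational autoencoder, rate-distortion theory, scenario tree\\
MSC (2020): 94A34, 49Q22, 68T07
\end{abstract}

\section{Introduction}
\label{sec:intro}

Synthetic market data are used to train and test rules for hedging, stopping and investment. The values of these problems depend on when information arrives, so the ordinary Wasserstein distance does not control them, whereas the adapted Wasserstein distance does \cite{PP12,BBBE20}. With this in mind, Acciaio, Eckstein and Hou \cite{AEH24} introduced the time-causal variational autoencoder (TC-VAE), whose encoder and decoder use only the past. They proved that its loss bounds the causal Wasserstein distance, and that this gives one-sided guarantees for convex control problems.

This shows that a small TC-VAE loss is valuable. It leaves open whether a small loss can be attained. An unconstrained encoder sees the whole path and spends its information budget with hindsight. A causal encoder must commit at each date, and what it has sent may later turn out to be useless. Such losses could accumulate over a long horizon. \emph{If a market has a short approximate description, does it have a short causal one?}

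We answer this question for arbitrary processes, with no Markov, stationarity or smoothness assumption. We allow the causal encoder $K$ times the information of a given anticipating latent variable $\Theta$, and ask how much larger its errors must be.
\begin{enumerate}[(i)]
\item \textbf{Quadratic loss.} For every $K>1$, one randomized causal encoder estimates \emph{every} square-integrable adapted quantity with at most $K/(K-1)$ times the mean squared error achievable from that encoder and $\Theta$ together. This trade-off is exact for each $K$ (Theorems~\ref{thm:quad} and~\ref{thm:gauss}). For squared error, it follows that the causal and classical rate-distortion functions satisfy
\begin{equation}\label{eq:rdf}
1+\frac1b\ \le\ \sup\frac{R_{\mathrm c}(bD)}{R(D)}\ \le\ 1+\frac1{b-1},\qquad b>1,
\end{equation}
where the supremum is over all horizons, dimensions, square-integrable processes and levels $D$ with $0<R(D)<\infty$.

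\item \textbf{Other losses.} For $K\ge4$, the worst-case error factor is, up to absolute constants,
\[
1+\frac{\log p}{\log K},\qquad 1+\frac{\log\log N}{\log K},\qquad 1+\frac{\log\log T}{\log K}.
\]
The first is for Euclidean $L^p$ error, and the second for mean error in a metric space of $N$ points. The third is for the expected maximal error over $T$ dates, measured against an almost sure bound on the anticipating error. A single deterministic scenario tree attains all three (Theorem~\ref{thm:tree} and Corollary~\ref{cor:sup}), and randomized encoders do no better (Theorem~\ref{thm:lower}).
\end{enumerate}

For the loss of \cite{AEH24}, where errors are summed over time, both factors can be taken equal to $4$. So every VAE can be replaced by a TC-VAE with one latent coordinate per date and at most four times its loss, up to an arbitrarily small error (Theorem~\ref{thm:vae}). The choice of causal rather than bicausal couplings is essential. In the Bachelier model, a bicausal encoder needs of order $T$ nats for an accuracy that a causal one reaches with a bounded number (Proposition~\ref{prop:bicausal}).

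The upper bounds come from one rule. At each date the encoder keeps sending messages about the past, as long as more than a fraction $1/K$ of their information is also information about $\Theta$. Since $\Theta$ has only $R$ nats to reveal, the total cost is at most $KR$, whatever the horizon. Once no such message is left, the past and $\Theta$ are conditionally so weakly dependent that a Poincar\'e inequality holds, and this bounds the error.

These are existence results for the true law of the data. They allow arbitrary measurable maps and a free choice of prior. We make no claim about network size, training or finite samples.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:enc} constructs the encoders. Section~\ref{sec:vae} applies them to the TC-VAE and to stochastic optimization. Section~\ref{sec:lower} contains the lower bounds.

\paragraph{Related Literature.}
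The two terms of a VAE loss are a distortion and an upper bound on a mutual information \cite{A+18}, so the question belongs to rate-distortion theory. The causal rate-distortion function goes back to Gorbunov and Pinsker \cite{GP73}, and causal source codes to Neuhoff and Gilbert \cite{NG82}; see also \cite{SKC14}. The published comparisons with Shannon's function that we know are additive, or concern particular sources. For squared error the gap is at most half a bit per sample, as recalled in \cite{ZKE08}. There are finer results for stationary Gaussian sources \cite{DO12}, and results for causal codes at high resolution \cite{LZ06}. Recently, \cite{ACK26} bounded the gap between causal codes and the causal rate-distortion function by an additive logarithmic term. A constant loss per sample is a loss of order $T$ in total, which says little when a long path is compressed into few nats.

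Several ingredients of our proofs are known. The functional maximized in Lemma~\ref{lem:sat} is the information bottleneck Lagrangian \cite{TPB99}, and for trees the splitting criterion is Quinlan's gain ratio \cite{Qui86}. That a strong data processing inequality bounds the maximal correlation is classical \cite{AG76,AGKN13}. Splitting until every piece expands is the principle of expander decompositions \cite{KVV04}. Related decompositions of measures at a small information cost appear in \cite{Aus18,Eld20,EM22}. The doubly exponential growth in Lemma~\ref{lem:exp} is also the mechanism behind Indyk's nearest neighbour search in $\ell_\infty$ \cite{Ind01}, which has a matching lower bound for decision trees \cite{ACP08}. Our lower bound concerns a different model, in which the encoder sees the whole past and pays only for information. Threshold trees are compared with unconstrained quantizers in \cite{MS22}. There the order of the coordinates is free and the cost is the number of leaves.

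\paragraph{Notation.}
Random variables take values in standard Borel spaces, and the probability space is enlarged when independent randomness is needed. We write $x_{1:t}=(x_1,\dots,x_t)$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$. For paths $\|x\|=\sum_t|x_t|$, and for random vectors $\|F\|_p=(\E|F|^p)^{1/p}$ and $\mmse(F|Z)=\E|F-\E[F|Z]|^2$. Logarithms are natural, $I$ is mutual information, $\sH$ is Shannon entropy, and $h(a)=-a\log a-(1-a)\log(1-a)$. We use the chain rule, the data processing inequality and the continuity property $I(X;W_{1:n})\uparrow I(X;W_{1:\infty})$ without comment \cite{Gra11}. Finally,
\[
\lambda_K(x)=1+\frac{\log x}{\log K},\qquad x\ge1,
\]
and $C,c$ are positive absolute constants that may change from line to line.

\section{Causal encoders}
\label{sec:enc}

In this section $X=(X_1,\dots,X_T)$ is a process and $\Theta$ is a random variable with
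\[
R:=I(X;\Theta)<\infty .
\]
One may think of $\Theta$ as the latent variable of an autoencoder that has seen the whole path.

\subsection{Saturation}

\begin{definition}
A process $Z=(Z_1,\dots,Z_T)$ is a \emph{causal encoder} if, for every $t$, the variables $Z_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$. If it takes values in the state space of $X$, we call it a \emph{causal reconstruction}. A \emph{scenario tree} is a process $Z$ in which each $Z_t$ is an $\N$-valued function of $X_{1:t}$ that determines $Z_{t-1}$.
\end{definition}

Scenario trees are causal encoders. A reconstruction $Y$ is causal exactly when $\Law(X,Y)$ is a causal coupling, and $\CW_1(\mu,\nu)$ is the infimum of $\E\|X-Y\|$ over such couplings of $\mu$ and $\nu$.

\begin{lemma}\label{lem:sat}
Let $K>1$.
\begin{enumerate}[(a)]
\item There is a causal encoder $Z$, conditionally independent of $\Theta$ given $X$, such that $Z_t$ determines $Z_{t-1}$, $I(X;Z)\le KR$, and
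\begin{equation}\label{eq:sat}
K\,I(\Theta;V\mid Z_t)\le I(X;V\mid Z_t)
\end{equation}
for every $t$ and every finite-valued $V=v(X_{1:t},Z_t,U)$, where $U$ is uniform on $[0,1]$ and independent of $(X,\Theta,Z)$.
\item There is a scenario tree $Z$ with $\sH(Z)\le KR$ such that \eqref{eq:sat} holds for every $t$ and every finite-valued $V=v(X_{1:t})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $W$ conditionally independent of $\Theta$ given $X$, put
\[
\Phi(W)=K\,I(\Theta;W)-I(X;W)\in[-\infty,KR].
\]
If $\Phi(W)\ge0$, then $I(X;W)\le KR$. A \emph{$t$-refinement} of $W$ is a variable $(W,v(X_{1:t},W,U))$, with $v$ Borel and $U$ a fresh independent uniform variable. Let $\Phi_t^*(W)$ be the supremum of $\Phi$ over all $t$-refinements of $W$.

Let $Z_0$ be constant, and suppose that $Z_{t-1}$ has been built with $\Phi(Z_{t-1})\ge0$. Set $W_0=Z_{t-1}$, and choose successively a $t$-refinement $W_{n+1}$ of $W_n$ with
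\[
\Phi(W_{n+1})\ge\max\{\Phi(W_n),\ \Phi_t^*(W_n)-2^{-n}\}.
\]
Define $Z_t=(W_0,W_1,\dots)$. Both informations in $\Phi(W_n)$ increase and are bounded, so $\Phi(W_n)\to\Phi(Z_t)\ge0$.

Countably many uniform variables can be coded by one. Hence, for each $n$, the pair $(Z_t,V)$ generates the same $\sigma$-field as a $t$-refinement of $W_n$. Therefore $\Phi(Z_t,V)\le\Phi(W_{n+1})+2^{-n}$, and in the limit $\Phi(Z_t,V)\le\Phi(Z_t)$. By the chain rule this is \eqref{eq:sat}. Each $Z_t$ is a function of $X_{1:t}$ and of randomness independent of $(X,\Theta)$, which gives both conditional independence properties. Finally, $\Phi(Z_T)\ge0$ gives $I(X;Z)\le KR$.

(b) Repeat the construction without the uniform variables. Then $Z_t$ is a function of $X_{1:t}$ with $I(Z_t;Z_t)=I(X;Z_t)\le KR$. So its law is purely atomic, with entropy at most $KR$, and we label its atoms by integers.
\end{proof}

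\subsection{Quadratic loss}

\begin{theorem}\label{thm:quad}
For every $K>1$ there is a causal encoder $Z$, conditionally independent of $\Theta$ given $X$, with $I(X;Z)\le KR$, such that
\begin{equation}\label{eq:quad}
\mmse(F\mid Z_{1:t})\le\frac{K}{K-1}\,\mmse(F\mid Z_{1:t},\Theta)
\end{equation}
for every $t$ and every square-integrable random vector $F=f(X_{1:t})$.
\end{theorem}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:sat}(a). By summing over coordinates and by density, we may assume that $F$ is scalar and bounded. Let $\varphi=F-\E[F|Z_t]$. For small $\delta>0$, use $U$ to draw $V\in\{-1,1\}$ with conditional mean $\delta\varphi$. Then $V$ is a fair sign given $Z_t$. With $\psi(u)=\log2-h(\frac{1+u}2)=u^2/2+O(u^4)$, we have
\[
I(X;V\mid Z_t)=\E\,\psi(\delta\varphi),\qquad
I(\Theta;V\mid Z_t)=\E\,\psi\big(\delta\,\E[\varphi\mid Z_t,\Theta]\big).
\]
Divide \eqref{eq:sat} by $\delta^2$ and let $\delta\to0$. This gives $K\|\E[\varphi|Z_t,\Theta]\|_2^2\le\|\varphi\|_2^2$. Hence
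\[
\mmse(F\mid Z_t,\Theta)=\|\varphi\|_2^2-\|\E[\varphi|Z_t,\Theta]\|_2^2\ge(1-1/K)\,\mmse(F\mid Z_t).\qedhere
\]
\end{proof}

For a square-integrable $\R^d$-valued process, let $R(D)$ be the infimum of $I(X;Y)$ over all $Y$ with $\sum_t\E|X_t-Y_t|^2\le D$. Let $R_{\mathrm c}(D)$ be the same infimum over causal reconstructions.

\begin{corollary}\label{cor:rdf}
For all $D\ge0$ and $b>1$, we have $R_{\mathrm c}(bD)\le\frac b{b-1}R(D)$.
\end{corollary}

\begin{proof}
Given $Y$ with $I(X;Y)<\infty$, apply Theorem~\ref{thm:quad} with $\Theta=Y$ and $K=b/(b-1)$, and reconstruct $X_t$ by $\E[X_t|Z_{1:t}]$.
\end{proof}

\subsection{Scenario trees}

We now fix $K\ge4$ and the tree $Z$ of Lemma~\ref{lem:sat}(b). Put
\[
\kappa=3K/10,\qquad a_0=e^{-40},
\]
and note that $\log\kappa\ge\frac18\log K$. The next lemma says that, within a node of the tree, no event of the past is well approximated by an event of $\Theta$.

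\begin{lemma}\label{lem:exp}
Let $P=\sP(\,\cdot\mid Z_t=z)$ for a node $z$ of positive probability. Let $A\in\sigma(X_{1:t})$ and $B\in\sigma(\Theta)$.
\begin{enumerate}[(a)]
\item $P(A\triangle B)\ge\frac12P(A)(1-P(A))$.
\item If $P(A\cap B)\ge P(A)/3$ and $P(B)\le3u$ for some $u\in[0,a_0]$, then $P(A)\le u^{\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=P(A)$, and compute all informations under $P$. Taking $V=\mathbf 1_{A\cap\{Z_t=z\}}$ in \eqref{eq:sat} gives
\begin{equation}\label{eq:node}
I(\mathbf 1_A;\Theta)\le h(a)/K .
\end{equation}

(a) The claim is trivial for $a\in\{0,1\}$, and after passing to complements we may assume $0<a\le1/2$. By \eqref{eq:node},
\[
h(P(A\triangle B))\ge\sH(\mathbf 1_A\mid\Theta)\ge\tfrac34h(a).
\]
Since $h$ increases on $[0,1/2]$, it suffices to show that $h(a(1-a)/2)\le\frac34h(a)$.

The function $ah'(a)/h(a)=1+\log(1-a)/h(a)$ decreases, because $-\log(1-a)/a$ increases and $h(a)/a$ decreases. Hence $h(a/2)/h(a)$ increases. For $a\le1/4$ we get
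\[
\frac{h(a(1-a)/2)}{h(a)}\le\frac{h(a/2)}{h(a)}\le\frac{h(1/8)}{h(1/4)}<0.68 .
\]
For $a\ge1/4$ the same final bound follows from $a(1-a)/2\le1/8$.

(b) We may assume $a>0$, and then $u>0$. The information $I(\mathbf 1_A;\mathbf 1_B)$ is at least $a$ times the relative entropy of Bernoulli$(P(B|A))$ with respect to Bernoulli$(P(B))$. So
\[
I(\mathbf 1_A;\Theta)\ge a\Big(\frac13\log\frac1{3u}-\log2\Big).
\]
Combining this with \eqref{eq:node} and $h(a)\le a(1+\log(1/a))$ yields
\[
\log\frac1a\ \ge\ \frac K3\log\frac1u-K\Big(\frac{\log3}3+\log2+\frac14\Big)\ \ge\ \frac K3\log\frac1u-\frac{4K}3\ \ge\ \kappa\log\frac1u ,
\]
where the last step uses $\log(1/u)\ge40$.
\end{proof}

\begin{theorem}\label{thm:tree}
For every $K\ge4$ there is a scenario tree $Z$ with $\sH(Z)\le KR$ such that the following holds for all $t$, all $F=f(X_{1:t})$ and all $G=g(\Theta)$.
\begin{enumerate}[(i)]
\item If $F$ and $G$ take values in a Euclidean space and $F$ is integrable, then
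\[
\|F-\E[F|Z_t]\|_1\le4\,\|F-G\|_1 .
\]
\item Under the same assumptions, for all $p\in[1,\infty)$,
\[
\|F-\E[F|Z_t]\|_p\le C\lambda_K(p)\,\|F-G\|_p .
\]
\item If $F$ and $G$ take values in a metric space $(E,\rho)$ of at most $N$ points, where $N\ge3$, then some $E$-valued function $\hat F$ of $Z_t$ satisfies
\[
\E\rho(F,\hat F)\le C\lambda_K(\log N)\,\E\rho(F,G).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove each inequality within a node. So all probabilities, expectations and norms below refer to $P=\sP(\,\cdot\mid Z_t=z)$, and we may assume that the right-hand sides are finite.

(i) Let $F'$ be an independent copy of $F$. In the scalar case, Lemma~\ref{lem:exp}(a) gives
\[
\E|F-G|=\int_\R P(\{F>u\}\triangle\{G>u\})\,du\ge\frac12\int_\R P(F>u)P(F\le u)\,du=\frac14\E|F-F'| .
\]
In the vector case, apply this to $\langle F,e\rangle$ and $\langle G,e\rangle$ and average over unit vectors $e$. The same inequality results. Jensen's inequality gives $\E|F-\E F|\le\E|F-F'|$.

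(ii) Translate $F$ and $G$ so that $\E F=0$. Put $\Delta=|F-G|$ and $m(u)=P(|F|>u)$. By (i), $m(u)\le a_0$ for all $u>u_*:=4\|\Delta\|_1/a_0$. Let $J$ be the least integer with $\kappa^J\ge p+1$, so that $J\le C\lambda_K(p)$. We claim that
\begin{equation}\label{eq:goodlambda}
m(2u)\le2^{-p-1}m(u)+2P\big(\Delta>u/(2J)\big),\qquad u>u_* .
\end{equation}
Set $s=u/(2J)$. We may assume $P(\Delta>s)\le m(2u)/2$. Let $u_j=u+2js$, and for $0\le j<J$ consider
\[
A=\{|F|>u_{j+1}\},\qquad B=\{|G|>u_j+s\}.
\]
Both $A\setminus B$ and $B\setminus\{|F|>u_j\}$ lie in $\{\Delta>s\}$. Thus $P(A\cap B)\ge P(A)/2$ and $P(B)\le2m(u_j)$, and Lemma~\ref{lem:exp}(b) gives $m(u_{j+1})\le m(u_j)^\kappa$. After $J$ steps, $m(2u)\le m(u)^{p+1}\le a_0^p\,m(u)$. This proves \eqref{eq:goodlambda}.

Integrating against $pu^{p-1}du$ over $(0,M)$, we find
\[
2^{-p}\,\E(|F|\wedge2M)^p\le u_*^p+2^{-p-1}\,\E(|F|\wedge M)^p+2(2J)^p\,\E\Delta^p .
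\]
Absorb the middle term and let $M\to\infty$. Then $\|F\|_p\le4u_*+16J\|\Delta\|_p\le C\lambda_K(p)\|\Delta\|_p$.

(iii) Let $\delta=\E\rho(F,G)$ and $s=6\delta$. Regard the joint law of $(F,G)$ as a matrix, and erase the entries $(x,y)$ with $\rho(x,y)>s$. Mass at least $5/6$ remains. Now repeatedly delete any row $x$ whose current mass is less than $P(F=x)/3$, and any column $y$ whose current mass is less than $P(G=y)/3$. This removes mass at most $2/3$ in total. Let $E_1$ and $E_2$ be the surviving rows and columns. They carry mass at least $1/6$, so some $x_0\in E_1$ has $P(F=x_0)\ge1/(6N)$. Define
\[
A_j=\{F\in E_1,\ \rho(F,x_0)\le2js\},\qquad B_j=\{G\in E_2,\ \rho(G,x_0)\le(2j+1)s\}.
\]
Every surviving row and column has kept a third of its mass. Hence $P(A_j\cap B_j)\ge P(A_j)/3$ and $P(B_j)\le3P(A_{j+1})$.

Let $J$ be the least integer with $\kappa^J\ge\log(6N)$, so that $J\le C\lambda_K(\log N)$. If $P(A_J)\le a_0$, then $J$ applications of Lemma~\ref{lem:exp}(b) would give $P(A_0)\le a_0^{\kappa^J}<1/(6N)$, which is false. Therefore $\varphi=\rho(F,x_0)$ satisfies $P(\varphi\le2Js)>a_0$. Part (i), applied to $\varphi$ and $\rho(G,x_0)$, gives $\E|\varphi-\E\varphi|\le4\delta$. Together these imply $\E\varphi\le12J\delta+4\delta/a_0$. We take $\hat F=x_0$ on this node.
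\end{proof}

\begin{corollary}\label{cor:sup}
Let $K\ge4$ and $T\ge3$, and let $X$ be integrable and $\R^d$-valued. Suppose that $Y$ is a function of $\Theta$ with $\max_t|X_t-Y_t|\le D$ almost surely. Then the same tree satisfies
\[
\E\max_t|X_t-\E[X_t|Z_t]|\le C\lambda_K(\log T)\,D .
\]
\end{corollary}

\begin{proof}
The left-hand side is at most $T^{1/p}\max_t\|X_t-\E[X_t|Z_t]\|_p$. Take $p=\log T$ in Theorem~\ref{thm:tree}(ii).
\end{proof}

\begin{remark}
If $X$ is a martingale, then so is the reconstruction $\hat X_t=\E[X_t|Z_t]$. Indeed, $\E[\hat X_{t+1}|Z_t]=\E[X_{t+1}|Z_t]=\hat X_t$, because $Z_t$ is a function of $X_{1:t}$. So the compression introduces no arbitrage into a martingale model.
\end{remark}

\section{TC-VAE loss and robustness}
\label{sec:vae}

Let $X\sim\mudata$ be an integrable $\R^d$-valued process. By a \emph{VAE} we mean any latent variable $\Theta$, together with a Borel decoder $\De$ into $\R^{dT}$ and a prior $\muprior$ on the latent space. Its losses and its generated law are
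\[
\Lrec=\E\|X-\De(\Theta)\|,\qquad
\Llat=\E\,\DKL\big(\Law(\Theta|X)\,\big|\,\muprior\big),\qquad
\mugen=\De_\#\muprior .
\]
Recall that $\Llat=I(X;\Theta)+\DKL(\Law(\Theta)|\muprior)$. As in \cite{AEH24}, a \emph{TC-VAE} has a latent variable of the form $m(X)+\sigma(X)\varepsilon\in\R^{d_ZT}$, where $\varepsilon$ is independent standard Gaussian noise. The $t$-th components of $m$, $\sigma$ and $\De$ may depend only on the first $t$ components of their argument. We allow all Borel maps of this kind.

\begin{theorem}\label{thm:vae}
Suppose that some VAE has finite losses $\Lrec=D$ and $\Llat=R$. For every $\eta>0$ there is a TC-VAE, with $d_Z=1$, constant $\sigma$ and a finite Gaussian mixture as prior, such that
\[
\Llat\le4R,\qquad \CW_1(\mudata,\mugen)\le\Lrec\le4D+\eta .
\]
In particular, for every $\beta>0$, the infimum of $\Lrec+\beta\Llat$ over TC-VAEs is at most four times its infimum over all VAEs.
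\end{theorem}

\begin{proof}
Take the tree $Z$ of Theorem~\ref{thm:tree} with $K=4$, and let $\hat X_t=\E[X_t|Z_t]$. Then $\sH(Z)\le4R$ and $\E\|X-\hat X\|\le4D$.

For $k\in\N$ and $\sigma>0$, define the latent variable $\zeta_t=\min(Z_t,k)+\sigma\varepsilon_t$. At time $t$, the decoder outputs $\E[X_t|Z_t=j]$ if $|\zeta_t-j|<1/2$ for some node $j<k$ of positive probability, and $0$ otherwise. This decoder is bounded. As $\sigma\to0$, its reconstruction loss tends to $\sum_t\E|X_t-\hat X_t\mathbf 1_{\{Z_t<k\}}|$, and this tends to $\E\|X-\hat X\|$ as $k\to\infty$. So $\Lrec\le4D+\eta$ for suitable $k$ and $\sigma$.

Choose $\muprior=\Law(\zeta)$. Then $\Llat=I(X;\zeta)\le\sH(Z)$. Moreover $\De(\zeta)$ is a causal reconstruction with law $\mugen$, which gives the bound on $\CW_1$.
\end{proof}

The tree preserves every adapted quantity that can be read from $\Theta$, including trading strategies. This bounds optimal values from both sides. Let $\mathcal H$ be the set of adapted strategies $H=(H_t(x_{1:t}))_t$ with values in a compact convex set $\Gamma\subset\R^d$. Let $Q$ satisfy $|Q(x,a)-Q(x',a')|\le L(\|x-x'\|+\|a-a'\|)$, and put
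\[
V(H,\mu)=\int Q(x,H(x))\,\mu(dx),\qquad\calV(\mu)=\inf_{H\in\mathcal H}V(H,\mu).
\]
The error with which $H$ can be read from $\Theta$ is $D(H)=\inf_g\E\|H(X)-g(\Theta)\|$.

\begin{corollary}\label{cor:value}
Under the assumptions of Theorem~\ref{thm:vae}, for every $\eta>0$ there is a discrete law $\nu$ of entropy at most $4R$ such that, for all $\Gamma$ and $Q$ as above,
\[
\calV(\mudata)-L(4D+\eta)\ \le\ \calV(\nu)\ \le\ \inf_{H\in\mathcal H}\big\{V(H,\mudata)+4L\,D(H)\big\}+L(4D+\eta).
\]
\end{corollary}

\begin{proof}
With the same tree, let $Y_t$ be an injective function of $Z_t$ within distance $\eta/T$ of $\E[X_t|Z_t]$. Let $\nu=\Law(Y)$. Then $\E\|X-Y\|\le4D+\eta$. A strategy adapted to $Y$ is adapted to $X$, which gives the first inequality. For the second, $\E[H_t(X)|Z_t]$ is a $\Gamma$-valued function of $Y_t$. By Theorem~\ref{thm:tree}(i), this strategy is at mean distance at most $4D(H)$ from $H(X)$.
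\end{proof}

\section{Worst-case examples}
\label{sec:lower}

\subsection{Gaussian autoregression}

The extremal example for quadratic loss is a slightly explosive autoregression. Its classical and causal rate-distortion functions are known \cite{Gra70,TSM04}, and the entropy power argument below is the standard one. We use it to show that the constant in Theorem~\ref{thm:quad} is exact.

\begin{theorem}\label{thm:gauss}
For no $K>1$ can the bound $I(X;Z)\le KR$ in Theorem~\ref{thm:quad} be replaced by $I(X;Z)\le K'R$ with $K'<K$. The lower bound in \eqref{eq:rdf} holds as well. Scalar Gaussian processes suffice for both statements.
\end{theorem}

\begin{proof}
Fix $r\in(0,1)$. Let $\xi_1,\xi_2,\dots$ be independent centred Gaussians with variances $(1-r)r^{t-1}$, and put
\[
S_t=\xi_1+\dots+\xi_t,\qquad\Theta=S_\infty,\qquad X_t=r^{-t/2}S_t,\qquad Y_t=r^{-t/2}\Theta .
\]
Then $Y_t-X_t$ is standard normal, and $R=I(X;\Theta)=I(X;Y)=\frac T2\log(1/r)$.

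Let $Z$ be a causal encoder with finite $I(X;Z)$ and $\sum_t\mmse(X_t|Z_{1:t})\le bT$, where $b>0$. Writing $\mathsf h$ for differential entropy, define $n_0=0$ and
\[
2\pi e\,r^tn_t=\exp\big(2\mathsf h(S_t|Z_{1:t})\big).
\]
The Gaussian law maximizes entropy for a given variance, so $n_t\le\mmse(X_t|Z_{1:t})$. By causality, $\xi_t$ is independent of $(S_{t-1},Z_{1:t-1})$. The entropy power inequality states that $e^{2\mathsf h(A+B)}\ge e^{2\mathsf h(A)}+e^{2\mathsf h(B)}$ for independent real $A$ and $B$ \cite{CT06}. Applying it given $Z_{1:t-1}$, and then using Jensen's inequality, we get
\[
\exp\big(2\mathsf h(S_t|Z_{1:t-1})\big)\ge2\pi e\,r^{t-1}(n_{t-1}+1-r).
\]
By the chain rule, and since $n\mapsto\log(1+(1-r)/n)$ is convex and decreasing,
\begin{align*}
2I(X;Z)&\ge2\sum_{t=1}^TI(S_t;Z_t\mid Z_{1:t-1})\ge\sum_{t=1}^T\log\frac{n_{t-1}+1-r}{r\,n_t}\\
&=T\log\frac1r+\sum_{t=1}^T\log\Big(1+\frac{1-r}{n_t}\Big)-\log\Big(1+\frac{n_T}{1-r}\Big)\\
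&\ge T\log\frac1r+T\log\Big(1+\frac{1-r}b\Big)-\log\Big(1+\frac{bT}{1-r}\Big).
\end{align*}
Divide by $2R$, let $T\to\infty$ and then $r\to1$. The lower bound on $I(X;Z)/R$ tends to $1+1/b$. As $Y$ has total squared error $T$, this proves the lower bound in \eqref{eq:rdf}.

Now let $Z$ be causal, conditionally independent of $\Theta$ given $X$, and satisfy \eqref{eq:quad}. Put $v=\mmse(X_t|Z_{1:t})$. The noise $Y_t-X_t$ is independent of $(X_t,Z_{1:t})$, so a linear estimate gives $\mmse(X_t|Z_{1:t},\Theta)\le v/(1+v)$. Then \eqref{eq:quad} forces $v\le1/(K-1)$. The bound above applies with $b=1/(K-1)$, and $1+1/b=K$.
\end{proof}

\subsection{A slowly revealed regime}

The next example shows that the logarithms in Theorem~\ref{thm:tree} are necessary. There are $n$ hidden factors, and a regime selects the small fraction of them that matter. An anticipating encoder knows the regime and sends only those. The causal encoder learns the regime one letter at a time, and each letter is likely to force it to send new factors.

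\begin{proposition}\label{prop:regime}
There is an absolute constant $C_0$ with the following property. For every $K\ge4$ and every integer $m\ge1$, there are a finite metric space $(E,\rho)$ with $\log|E|\le K^{C_0m}$, a horizon $S\le|E|$, and $E$-valued processes $X,Y$ such that:
\begin{enumerate}[(a)]
\item $\rho(X_s,Y_s)\le1$ for all $s\le S$;
\item if $Z$ is a causal encoder with $I(X;Z)\le K\,I(X;Y)$, and $O_s\subset E$ is a set of diameter at most $m$ determined by $Z_{1:s}$, then $\sum_{s=1}^S\sP(X_s\in O_s)\le S/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the parameters
\begin{gather*}
r=\lceil49K\rceil,\qquad\gamma=r^{-m},\qquad S=2/\gamma,\qquad k=64/\gamma,\qquad b=8mk,\\
n=\lceil10^5r^{2m}m(S+1)\log b\rceil,\qquad q=(16nS)^{16}.
\end{gather*}

\emph{Step 1: a set system.} Call the words $w\in[b]^{S+1}$ \emph{regimes}. There are sets $A_w\subset[n]$ such that the intersections $A_U=\bigcap_{w\in U}A_w$ satisfy
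\begin{equation}\label{eq:sets}
\Big|\frac{|A_U|}{n\,r^{-|U|}}-1\Big|\le\frac1{96}\qquad\text{whenever }1\le|U|\le2m .
\end{equation}
Indeed, put each $i$ into each $A_w$ independently with probability $1/r$. By Chernoff's bound, a given $U$ fails with probability at most $2\exp(-nr^{-2m}/(3\cdot96^2))$. There are at most $b^{2m(S+1)}$ sets $U$, and by the choice of $n$ the union bound is less than one.

We claim that for every $B\subset[n]$ with $|B|\le n/2$ there is a set $M(B)$ of at most $mk$ regimes such that
\begin{equation}\label{eq:hit}
|U|=m,\quad U\cap M(B)=\emptyset\qquad\Longrightarrow\qquad|A_U\setminus B|\ge\gamma n/4 .
\end{equation}
Take a maximal family of pairwise disjoint $m$-element sets $U$ with $|A_U\setminus B|<\gamma n/4$, and let $M(B)$ be its union. It suffices to show that the family has fewer than $k$ members.

Suppose that $U_1,\dots,U_k$ belong to it, and let $f=\sum_j\mathbf 1_{A_{U_j}}$. Write $\langle\cdot\rangle$ for the average over $[n]$. Since $k\gamma=64$, \eqref{eq:sets} gives $\langle f\rangle\ge\frac{95}{96}\cdot64$ and $\langle f^2\rangle\le\frac{97}{96}(64+64^2)$. Hence $\langle(f-64)^2\rangle\le256$, and so
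\[
\langle f\,\mathbf 1_{B^c}\rangle\ge32-\langle|f-64|\rangle\ge16 .
\]
But the choice of the $U_j$ gives $\langle f\,\mathbf 1_{B^c}\rangle<k\gamma/4=16$. This proves the claim.

\emph{Step 2: the processes.} Let $E$ consist of the pairs $(v,\xi)$, where $v$ is a word over $[b]$ of length between $1$ and $S$, and $\xi\in[q]^n$. Join $(v,\xi)$ and $(v,\xi')$ by an edge if $\xi$ and $\xi'$ agree on $A_w$ for some regime $w$ extending $v$. There are no other edges. Let $\rho$ be the graph distance truncated at $m+1$. Each $v$ has at least $b\ge m$ extensions, so
\begin{equation}\label{eq:close}
\begin{gathered}
\text{if }\rho((v,\xi),(v,\xi'))\le m,\text{ then $\xi$ and $\xi'$ agree on $A_U$}\\
\text{for some set $U$ of exactly $m$ regimes extending $v$.}
\end{gathered}
\end{equation}
Clearly $S\le|E|$. Since $r\le K^4$, we also have $\log|E|\le(S+1)\log b+n\log q\le K^{C_0m}$.

Let $W$ be a uniform regime, and let $\Xi$ be uniform on $[q]^n$ and independent of $W$. Let $\Xi^*$ equal $\Xi$ on $A_W$ and $1$ elsewhere. Define
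\[
X_s=(W_{1:s},\Xi),\qquad Y_s=(W_{1:s},\Xi^*),\qquad s=1,\dots,S .
\]
Then (a) holds, and
\begin{equation}\label{eq:offline}
I(X;Y)\le\sH(W,\Xi^*)\le(S+1)\log b+\frac{2n}r\log q\le\frac{3n}r\log q .
\end{equation}

\emph{Step 3: accuracy reveals factors.} Let $Z$ be a causal encoder, with sets $O_s$ as in (b), and suppose that $\sum_s\sP(X_s\in O_s)>S/2$. We show that $I(X;Z)>K\,I(X;Y)$. Put $\calG_s=\sigma(Z_{1:s},W_{1:s})$, and define
\[
\Lambda_{s,i}=\Big\{a\in[q]:\sP(\Xi_i=a\mid\calG_s)\ge\frac1{8n}\Big\},\qquad
B_s=\{i:\Xi_i\in\Lambda_{1,i}\cup\dots\cup\Lambda_{s,i}\}.
\]
Each list $\Lambda_{s,i}$ has at most $8n$ elements. The sets $B_s$ increase from $B_0=\emptyset$.

Call a date $s$ \emph{accurate} if $X_s\in O_s$ and $\sP(X_s\in O_s|\calG_s)>1/8$. This has probability at least $\sP(X_s\in O_s)-1/8$. Fix an outcome for which $s$ is accurate. The conditional law of $\Xi$ given $\calG_s$ assigns mass at most $1/8$ to the vectors that agree with the realized $\Xi$ at some coordinate outside $B_s$. So there is $\xi$ with $(W_{1:s},\xi)\in O_s$ that differs from $\Xi$ at every coordinate outside $B_s$. By \eqref{eq:close},
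\begin{equation}\label{eq:covered}
A_U\subset B_s\quad\text{for some set $U$ of $m$ regimes extending }W_{1:s}.
\end{equation}

\emph{Step 4: earlier factors rarely suffice.} Call $s$ \emph{lucky} if $|B_{s-1}|\le n/2$ and some regime in $M(B_{s-1})$ extends $W_{1:s}$. By causality, $W_s$ is uniform and independent of $(\Xi,\calG_{s-1})$, and the latter determines $B_{s-1}$. Hence $s$ is lucky with probability at most $mk/b=1/8$.

Let $\tau$ be the number of dates that are accurate and not lucky. Then $\E\tau\ge S/4$. If $|B_S|\le n/2$, then \eqref{eq:hit} and \eqref{eq:covered} give $|B_s\setminus B_{s-1}|\ge\gamma n/4$ at each such date, and so $|B_S|\ge\tau\gamma n/4$. The last inequality also holds if $|B_S|>n/2$, because $\tau\le S=2/\gamma$. Thus
\[
\E|B_S|\ge n/8 .
\]

\emph{Step 5: counting information.} Given $\calG_S$, we can describe $\Xi$ by naming $B_S$, one of at most $8nS$ values for each $i\in B_S$, and one of $q$ values for every other $i$. Therefore
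\[
\sH(\Xi\mid\calG_S)\le n\log(16nS)+\frac78\,n\log q=\frac{15}{16}\,n\log q .
\]
It follows that $I(X;Z)\ge I(\Xi;Z\mid W_{1:S})\ge\frac n{16}\log q$. By \eqref{eq:offline} and $r>48K$, this exceeds $K\,I(X;Y)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge4$. In each of the following cases there are finite-valued processes $X,Y$ with the stated properties, where the lower bound holds for every causal reconstruction $\hat X$ with $I(X;\hat X)\le K\,I(X;Y)$.
\begin{enumerate}[(i)]
\item Given $p\in[1,\infty)$, the processes are real-valued and, for some horizon and some $D>0$,
\[
\Big(\sum_t\E|X_t-Y_t|^p\Big)^{1/p}\le D,\qquad
\Big(\sum_t\E|X_t-\hat X_t|^p\Big)^{1/p}\ge c\lambda_K(p)\,D .
\]
\item Given $N\ge3$, they take values in a metric space of at most $N$ points and, for some horizon and some $D>0$,
\[
\sum_t\E\rho(X_t,Y_t)\le D,\qquad\sum_t\E\rho(X_t,\hat X_t)\ge c\lambda_K(\log N)\,D .
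\]
\item Given $T\ge3$, they are real-valued with horizon $T$, and
\[
\max_t|X_t-Y_t|\le1,\qquad\E\max_t|X_t-\hat X_t|\ge c\lambda_K(\log T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m$ be the largest integer such that $K^{C_0m}$ is at most $p$, $\log N$ or $\frac12\log T$, respectively. If $m<1$, the relevant value of $\lambda_K$ is bounded by an absolute constant. In that case let $X_1$ be a fair sign, let any later coordinates be zero, and let $Y$ be a best constant reconstruction. Then $\hat X$ is independent of $X$ and does no better than $Y$. So assume $m\ge1$. It suffices to obtain the factor $cm$, and we take the processes of Proposition~\ref{prop:regime}.

For (ii), let $O_s$ be the closed ball of radius $m/2$ around $\hat X_s$. Then $\sum_s\E\rho(X_s,\hat X_s)\ge Sm/4$, and we can take $D=S$.

For (i) and (iii), replace date $s$ by a block of $|E|$ dates, and define real-valued processes
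\[
X'_{s,x}=\rho(X_s,x),\qquad Y'_{s,x}=\rho(Y_s,x),\qquad x\in E .
\]
They differ by at most $1$ at every date. Block $s$ of $X'$ and the variable $X_s$ determine each other, and the same holds for $Y$. Hence $I(X';Y')=I(X;Y)$, and the blocks of a causal reconstruction $\hat X'$ of $X'$ form a causal encoder for $X$. The set
\[
O_s=\big\{y\in E:\ |\rho(y,x)-\hat X'_{s,x}|\le m/2\ \text{ for all }x\in E\big\}
\]
has diameter at most $m$. So the expected number of blocks containing an error larger than $m/2$ is at least $S/2$.

In case (i), take $D=(S|E|)^{1/p}$. The causal error is at least $(S/2)^{1/p}m/2\ge mD/(4e)$, because $\log|E|\le p$. In case (iii), the expected maximal error is at least $m/4$. The horizon is $S|E|\le|E|^2\le T$, and we pad with zeros.
\end{proof}

\subsection{Bachelier model}

To control the adapted Wasserstein distance directly, one would ask the coupling of data and reconstruction to be \emph{bicausal}. This means that $Y$ is causal for $X$ and $X$ is causal for $Y$. The requirement rules out compression even in the simplest market model.

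\begin{proposition}\label{prop:bicausal}
Let $X_t=\xi_1+\dots+\xi_t$ for $t\le T$, with independent $\xi_s\sim\mathcal N(0,1/T)$. If $Y$ is real-valued and $\Law(X,Y)$ is bicausal, then
\[
\E|X_t-Y_t|^2\ge\frac{t-2I(X;Y)}T,\qquad t=1,\dots,T .
\]
\end{proposition}

\begin{proof}
A law with mean $a\in\R^T$ has relative entropy at least $T|a|^2/2$ with respect to $\Law(\xi_{1:T})$. Applying this to $\Law(\xi_{1:T}|Y)$ gives $\sum_s\|\E[\xi_s|Y]\|_2^2\le2I(X;Y)/T$.

Let $\varphi=\E[X_t|Y]$ and $M_s=\E[\varphi|Y_{1:s}]$, with $M_0=0$. By bicausality, $M$ and $X$ are both martingales in the joint filtration. Hence
\[
\|\varphi\|_2^2=\E[\varphi X_t]=\sum_{s\le t}\E\big[(M_s-M_{s-1})\,\E[\xi_s|Y]\big]\le\|\varphi\|_2\sqrt{2I(X;Y)/T},
\]
by the Cauchy--Schwarz inequality. Finally, $\E|X_t-Y_t|^2\ge t/T-\|\varphi\|_2^2$.
\end{proof}

Thus a bicausal reconstruction with time-averaged squared error at most $1/4$ needs at least $T/8$ nats. A causal encoder can instead round $X$ to a multiple of $1/k$ at $k$ evenly spaced dates, and hold that value in between. For all $T\ge k\ge2$, this gives time-averaged squared error $O(1/k)$ with entropy $O(k\log k)$.

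\end{document}
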